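\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Hybrid traditional and parametric insurance: short proofs of the
calibration theorems for heavy tail losses.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the two theorems on which Lopez and
Nkameni base the calibration of a hybrid insurance contract. The first one
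approximates the policyholder's criterion at a high threshold. We deduce it,
with explicit remainders, from the boundedness of two integrands, and make no
use of regular variation. The second one expands a two-step estimator of the
best payoff. We write the tail term as an average against a Beta distribution,
so that one total variation bound supplies all the regularity needed in the
tail index. The expansion then follows from the first order condition, without
any empirical Hessian. The original statements need three corrections, each of
which we justify by a counterexample.
\end{abstract}

\noindent{\bf Key words:} Parametric insurance; heavy tails; two-step estimation.

\noindent{\bf Short title:} Short proofs for hybrid insurance calibration.

\section{Introduction}

Natural disasters and cyber events can produce losses whose tail is too heavy
for full indemnification to be affordable. One answer is to indemnify moderate
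claims and to settle the largest ones through an index. \cite{LN} calibrate such
a contract by maximizing a criterion built on the fraction of the loss that is
reimbursed. Their Theorem 3.1 replaces this criterion by one that depends on the
conditional tail of the loss only through an exceedance probability and a tail
index. Their Theorem 3.2 gives the convergence rate of the resulting estimator.

In the present paper, we prove both theorems more simply, from two observations:
\begin{itemize}
\item The assumptions force the utility function to be bounded. The exact and
the approximate criteria are then close to the same number, the utility of a
fully reimbursed loss. This removes from the first proof the auxiliary contract,
the integration by parts and all the estimates on slowly varying functions.
\item The tail index enters the approximate criterion only through a Beta
distribution. One comparison of Beta densities therefore controls the criterion,
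its gradient and the increments of its gradient together. This removes from the
second proof the bracketing argument, the convergence of Hessians and the
successive treatment of compositions, products and sums of Donsker classes.
\end{itemize}

Read literally, the two original statements admit counterexamples, so we say at
once what is proved. First, the function $\Phi_1$ has two different expressions
in \cite{LN}, one in the statement of Theorem 3.1 and one in its proof. With the
latter, we prove that theorem under no additional assumption. With the former,
we prove it in every case where it is true. Second, the proof of Theorem 3.2 in
\cite{LN} treats the estimated premium as exact. We obtain the same expansion in
that case, and give the missing term otherwise. Third, that proof uses
identifiability and second derivatives that are not among its hypotheses. We
list what we use in their place as Assumption \ref{a8}.

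\medskip
\textbf{Review of literature.}

Contracts mixing an indemnity and an index are also studied by \cite{Zhang},
where the index handles small claims. The gap between an index payment and a
large heavy-tailed loss is quantified by \cite{LT}. We know of no proof of the
two theorems other than that of \cite{LN}, from whom we take the model, the
estimator and most of the notation.

Our tools are classical. For the representation of a Pareto variable as a power
of a uniform one, see \cite{BGST}. Splitting an estimating equation into an
empirical process, a drift and a mean is the usual treatment of nuisance
parameters, see Chapter 5 of \cite{vdV}, \cite{CLV} or \cite{vdVW07}. From
empirical process theory we quote two textbook facts, both of which are also
used by \cite{LN}.

\medskip
\textbf{Structure of the paper.}
\begin{enumerate}
\item We recall the contract and the criterion in section \ref{sec:cover}.
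\item We state the two theorems in section \ref{sec:results}. They are numbered
as in \cite{LN}, and so are Assumptions \ref{a1} to \ref{a7}.
\item We give the counterexamples and a refinement of the first theorem in
section \ref{sec:scope}. The two main proofs do not depend on that section.
\end{enumerate}
The proofs are gathered in section \ref{sec:appendix}.

\section{The hybrid cover}
\label{sec:cover}

This section fixes the notation. Let $Y\geq 0$ be the loss,
$S_Y(t)=\Prob(Y\geq t)$, and let $\W\in\mathcal{W}\subset\mathbb{R}^d$ be
covariates observed after the claim. Given a threshold $s$, a trigger $T$ and
payoff functions $\phi_\theta\geq 0$, $\theta\in\Theta\subset\mathbb{R}^k$, the
compensation and its premium are
$$X_\theta(s)=Y\one_{T(\W)\leq s}+s\phi_\theta(\W)\one_{T(\W)>s},\qquad
\pi_\theta(s)=(1+\tau)E[X_\theta(s)]<\infty,$$
where $\tau$ is a loading factor. The criterion is
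$$\LL_\theta(s)=E\left[L\left(\frac{X_\theta(s)}{Y}-f(\pi_\theta(s))\right)\right],$$
with $0/0=1$. The price aversion $f:\mathbb{R}\to[0,1]$ and the utility $L$ are
non-decreasing, and $L$ is differentiable. Only the values of $L$ on
$[-1,\infty)$ matter, and all conditions on $L$ refer to this interval.

\section{The two calibration theorems}
\label{sec:results}

Section \ref{sec:approx} deals with the approximation of $\LL_\theta(s)$ for
large $s$. The estimator is described in section \ref{sec:estimator}, and its
expansion is given in section \ref{sec:rate}.

\subsection{Approximation at a high threshold}
\label{sec:approx}

The first assumption describes the conditional tail. In the two theorems, it
serves only to define $\gamma$.

\begin{assum}\label{a1}
We have $S(t|\w):=\Prob(Y\geq t|\W=\w)=l(t|\w)t^{-1/\gamma(\w)}$ with
$\gamma(\w)>0$. For each $t>0$, $l(st|\w)/l(s|\w)\to1$ uniformly in $\w$ as
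$s\to\infty$. The functions $l(\cdot|\w)$ lie between two positive multiples of
one slowly varying function.
\end{assum}

The next two concern the normalized utility
$$g_\pi(t)=\frac{L(t-f(\pi))}{L(1-f(\pi))},\qquad t\geq0,$$
as $\pi$ tends to $\pi^+=\lim_{s\to\infty}\pi_\theta(s)$.

\begin{assum}\label{a2}
For some function $\varphi_0>0$, $\sup_t|g_\pi(t)/\varphi_0(t)-1|\to0$.
\end{assum}

\begin{assum}\label{a3}
For some function $\varphi_1<0$, $\sup_t|g'_\pi(t)/\varphi_1(t)-1|\to0$.
\end{assum}

The last one says that the trigger is rarely wrong.

\begin{assum}\label{a4}
All the $\phi_\theta$ are bounded by one finite function $\Phi$. With
$F(s)=\{Y\leq s\leq T(\W)\}\cup\{T(\W)\leq s<Y\}$,
$$p(s):=E\left[\max\left(\frac{s\Phi(\W)}{Y}-1,1\right)\one_{F(s)}\right]
\longrightarrow0\quad\text{as }s\to\infty.$$
\end{assum}

Define
\begin{equation}\label{eq:Phi}
\Phi_1^\circ(x,\gamma)=\int_0^xv^{1/\gamma}\varphi_1(v)dv,\qquad
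\Phi_1(x,\gamma)=x^{-1/\gamma}\Phi_1^\circ(x,\gamma),
\end{equation}
with $\Phi_1(0,\gamma)=0$. Let $\Phi_0(x,\gamma)=1-\varphi_0(x)+\Phi_1(x,\gamma)$
and
$$\LL^*_\theta(s)=L(1-f(\pi_\theta(s)))\,
E\left[1-S(s|\W)\Phi_0(\phi_\theta(\W),\gamma(\W))\right].$$
Our $\Phi_1$ is the function computed under that name in section 8.1 of
\cite{LN}, while their statement prints $\Phi_1^\circ$. We treat both.

\begin{theorem}\label{th1}
Suppose that $L'$ is bounded and that Assumptions \ref{a1} to \ref{a4} hold.
Then, uniformly in $\theta$ as $s\to\infty$,
\begin{equation}\label{eq:th1}
\LL_\theta(s)=\LL^*_\theta(s)(1+\mathfrak{R}_\theta(s))+O(p(s)),\qquad
\sup_\theta|\mathfrak{R}_\theta(s)|\to0.
\end{equation}
More precisely, let $K=L(-1)/L(1)$. Once $S_Y(s)\leq1/(4K)$, we have
$|\mathfrak{R}_\theta(s)|\leq6KS_Y(s)$, and the term $O(p(s))$ is at most
$|L(-1)|p(s)$ in absolute value.

If $\Phi_1^\circ$ is used in place of $\Phi_1$, then \eqref{eq:th1} holds if and
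only if $\sup_\theta D_\theta(s)\to0$, where
$D_\theta(s)=E[S(s|\W)|\Phi_1^\circ(\phi_\theta(\W),\gamma(\W))|]$.
\end{theorem}

The proof is in section \ref{sec:proof1}. The condition on $D_\theta$ is
automatic if $\gamma\geq1/\alpha$ and $\int_0^\infty v^\alpha|\varphi_1(v)|dv<\infty$,
which is point 4 of Assumption 5 in \cite{LN}. Indeed
$v^{1/\gamma}\leq1+v^\alpha$, so that $\Phi_1^\circ$ is then bounded.

\subsection{The two-step estimator}
\label{sec:estimator}

The threshold is now fixed and omitted from the notation, so that
$S(\w)=S(s|\w)$. An i.i.d.\ sample $(Y_i,\W_i)_{i\leq n}$ gives estimators
$\hat S$, $\hat\gamma$ and $\hat\pi_\theta$. We also observe an i.i.d.\ sample
$(\W_j)_{j\leq m}$, which may overlap the first one, and $n,m\to\infty$. Let $P$
be the law of $\W$, $Pu=\int u\,dP$ and $\Prob_mu=m^{-1}\sum_ju(\W_j)$. With
$A_\theta=L(1-f(\pi_\theta))$, define the functions of $\w$
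$$\Psi_\theta=A_\theta\{1-S\,\Phi_0(\phi_\theta,\gamma)\},\qquad
\hat\Psi_\theta=A_\theta\{1-\hat S\,\Phi_0(\phi_\theta,\hat\gamma)\}.$$
The target $\theta_0$ maximizes $\LL^*_\theta=P\Psi_\theta$, and the estimator
$\hat\theta$ maximizes
$$\hat\LL^*_\theta=L(1-f(\hat\pi_\theta))\,
\Prob_m\{1-\hat S\,\Phi_0(\phi_\theta,\hat\gamma)\}.$$
They are denoted by $\tilde\theta^*(s)$ and $\hat{\tilde\theta}^*(s)$ in
\cite{LN}. Writing $\nabla$ for the gradient in $\theta$, we measure the error
on the premium by
$$\rho_n=\sup_\theta|\hat\pi_\theta-\pi_\theta|
+\sup_\theta|\nabla\hat\pi_\theta-\nabla\pi_\theta|.$$
The two cases of interest are the exact premium, for which $\rho_n=0$, and the
empirical premium $\hat\pi_\theta=(1+\tau)n^{-1}\sum_{i\leq n}X_{\theta,i}$,
where $X_{\theta,i}$ is $X_\theta$ evaluated at $(Y_i,\W_i)$.

\subsection{Rate of the two-step estimator}
\label{sec:rate}

We keep only the following parts of Assumptions 5 to 7 of \cite{LN}.
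Probabilities are outer probabilities where necessary.

\begin{assum}\label{a5}
The derivative $f'$ is bounded, and $\gamma_-=\inf_\w\gamma(\w)>0$.
\end{assum}

\begin{assum}\label{a6}
We have $e_n:=\sup_\w(|\hat S-S|+|\hat\gamma-\gamma|)=O_P(\varepsilon_n)$, where
$\varepsilon_n\to0$.
\end{assum}

\begin{assum}\label{a7}
There are $P$-Donsker classes $\mathcal{H}_1\ni S,\hat S$ and
$\mathcal{H}_2\ni\gamma,\hat\gamma$. The classes $\{\phi_\theta\}$ and
$\{\nabla\phi_\theta\}$ are $P$-Donsker, and the latter is uniformly bounded.
\end{assum}

The proof in \cite{LN} also applies Theorem 5.7 of \cite{vdV} at an interior
maximum, treats $\varphi_1$ as Lipschitz, and differentiates $\hat\LL^*_\theta$
twice. Point 1 below is the hypothesis of that theorem. Point 2 takes the place
of the second derivatives, and holds whenever those of $L$, $f$ and
$\phi_\theta$ are bounded.

\begin{assum}\label{a8}
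\begin{enumerate}
\item The point $\theta_0$ is interior to $\Theta$, and
$\sup_{|\theta-\theta_0|\geq\delta}\LL^*_\theta<\LL^*_{\theta_0}$ for all
$\delta>0$.
\item The function $L'$ is Lipschitz, $f'$ is Lipschitz near $\pi_{\theta_0}$,
and $P|\nabla\phi_\theta-\nabla\phi_{\theta_0}|=O(|\theta-\theta_0|)$ as
$\theta\to\theta_0$.
\end{enumerate}
\end{assum}

\begin{theorem}\label{th2}
Let $B_n=P\nabla\hat\Psi_{\theta_0}$, and suppose that
$\Sigma=\nabla^2\LL^*_{\theta_0}$ exists and is invertible. Under the hypotheses
of Theorem \ref{th1} and Assumptions \ref{a5} to \ref{a8}, if $\rho_n=o_P(1)$,
then $B_n=O_P(\varepsilon_n)$ and
\begin{equation}\label{eq:th2}
\hat\theta-\theta_0=-\Sigma^{-1}\left\{\frac1m\sum_{j=1}^m
\nabla\Psi_{\theta_0}(\W_j)\right\}+O_P(|B_n|)+o_P(m^{-1/2})+O_P(\rho_n).
\end{equation}
For the empirical premium, $\rho_n=o_P(1)$, and $\rho_n=O_P(n^{-1/2})$ if
$E[Y^2\one_{T(\W)\leq s}]<\infty$.
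\end{theorem}

The proof is in section \ref{sec:proof2}. With $\rho_n=0$, \eqref{eq:th2} is the
expansion of \cite{LN}. No relation between $n$ and $m$ is required. The version
with $\Phi_1^\circ$ is discussed in Remark \ref{rem:printed}.

\section{Scope of the two theorems}
\label{sec:scope}

In section \ref{sec:counter}, we show that the three corrections announced in
the introduction are needed. Section \ref{sec:sharp} explains in what sense
$\Phi_0$ is the right tail term.

\subsection{Three counterexamples}
\label{sec:counter}

In all three, $Y$ is independent of $\W$ and $S_Y(t)=t^{-3}$ for $t\geq1$.

\medskip
\textbf{The factor $x^{-1/\gamma}$.} Take $L(x)=-1/(2+x)$, $f=0$, $T=0$ and the
single payoff $\phi(\w)=\w$, where $\W\geq0$ is real and
$E[\W]<\infty=E[\W^2]$. The hypotheses of Theorem \ref{th1} hold, with
$\varphi_1(t)=-3/(2+t)^2$ and $p(s)\leq s^{-3}E[1+\W]$. However
$|\Phi_1^\circ(x,1/3)|\sim3x^2/2$ as $x\to\infty$. The criterion built on
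$\Phi_1^\circ$ thus equals $-\infty$ for every $s$, while $\LL_\theta(s)$ is
finite.

\medskip
In the next two examples, $\W$ is uniform on $\{-1,1\}$, $L(x)=-e^{-x}$ and the
payoffs lie in $(0,1)$. We fix $s$, put $\sigma=s^{-3}$, and fix $T$ with
$T(-1)<s<T(1)$. Let $u=\Phi_0(\cdot,1/3)$. Its derivative is
$3\int_0^1v^3e^{1-xv}dv$, or $(1-x^3)e^{1-x}$ if $\Phi_1^\circ$ is used. In both
cases $u''<0<u'$ on $(0,1)$. Both examples satisfy Assumptions 1 to 7 of
\cite{LN}, with $\Sigma\neq0$, $\nabla\Psi_{\theta_0}\equiv0$ and $B_n=0$. The
original statement would then give $\hat\theta-\theta_0=o_P(m^{-1/2})$.

\medskip
\textbf{The term $\rho_n$.} Take $\phi_\theta\equiv\theta$, $\hat S=S$,
$\hat\gamma=\gamma$ and the empirical premium. Then $\pi_\theta$ and
$\hat\pi_\theta$ are affine in $\theta$, with slopes $c=(1+\tau)s/2$ and
$\hat c=(1+\tau)sn^{-1}\sum_{i\leq n}\one_{\W_i=1}$. For $s$ large,
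$\lambda=\log(1-\sigma u)$ satisfies $\lambda'(1/2)<0<\lambda''(1/2)$. Choose
$f$ smooth, and affine with slope $\kappa=-\lambda'(1/2)/c$ near $\pi_{1/2}$.
Let $\Theta$ be a short interval around $1/2$. Since
$\LL^*_\theta=-\exp\{f(\pi_\theta)-1+\lambda(\theta)\}$, we get $\theta_0=1/2$
and, with probability tending to one, $\lambda'(\hat\theta)=-\kappa\hat c$. By
the delta method, $n^{1/2}(\hat\theta-\theta_0)$ has a non-degenerate normal
limit. This contradicts the original statement for every $m\geq n$.

\medskip
\textbf{Point 2 of Assumption \ref{a8}.} Take $f=0$, $m=n$, $\hat\gamma=\gamma$,
$\hat S(\w)=\sigma(1+n^{-1/8}\w)$ and
$\phi_\theta(\w)=1/2+\w|\theta|^{3/2}-\theta^2$ on a short interval around $0$.
The derivative of $Pu(\phi_\theta)$ is $-2u'(1/2)\theta+O(\theta^2)$, so
$\theta_0=0$ and $\Sigma\neq0$. Up to a positive constant factor,
$$\hat\LL^*_\theta-\hat\LL^*_0=\delta_n|\theta|^{3/2}+O(\theta^2),\qquad
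\delta_n=n^{-1/8}+\frac1n\sum_{j=1}^n\W_j=n^{-1/8}(1+o_P(1)).$$
Taking for $\theta$ a small multiple of $\delta_n^2$ shows that the maximum is
at least of order $\delta_n^4$. Hence $|\hat\theta|$ is at least of order
$\delta_n^2$, that is $n^{-1/4}$.

\subsection{Accuracy at the scale of the tail}
\label{sec:sharp}

The proof of \eqref{eq:th1} works for any bounded function in place of $\Phi_0$.
To single out $\Phi_0$, one needs an error $o(S_Y(s))$, and $p(s)$ is usually
too large for this. Indeed, if $\gamma$ is bounded, then $S(s|\cdot)\leq1/2$ for
large $s$. The trigger being a function of $\W$, this gives
$\Prob(F(s)|\W)\geq\Prob(Y>s|\W)$, hence $p(s)\geq\Prob(Y>s)$.

The finer estimate does hold for the ideal cover
$\tilde X_\theta(s)=Y\one_{Y\leq s}+s\phi_\theta(\W)\one_{Y>s}$ of \cite{LN}.
Let $\tilde\LL_\theta(s)=E[L(\tilde X_\theta(s)/Y-f(\pi_\theta(s)))]$ and
$$\Delta_s(\w)=\sup_{0<v\leq1}\left|\frac{S(s/v|\w)}{S(s|\w)}-v^{1/\gamma(\w)}\right|.$$

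\begin{proposition}\label{prop}
Under the hypotheses of Theorem \ref{th1},
$$|\tilde\LL_\theta(s)-\LL^*_\theta(s)|\leq|L(-1)|\,E\left[S(s|\W)
\left\{\|g_{\pi_\theta(s)}-\varphi_0\|_\infty+2K\Delta_s(\W)\right\}\right].$$
If $\pi_\theta(s)\to\pi^+$ uniformly in $\theta$ and $\gamma$ stays in a compact
subset of $(0,\infty)$, this bound is $o(S_Y(s))$ uniformly in $\theta$.
\end{proposition}

The proof is in section \ref{sec:proof3}.

\section{Conclusion}

The approximation theorem of \cite{LN} follows from the boundedness of the
utility and the rarity of large claims. The Pareto form of the tail matters only
at the finer scale of Proposition \ref{prop}. The convergence rate follows from
the first order condition, once the tail term is seen as a Beta average. The
term $\rho_n$ has a practical consequence: an empirical premium can hold the
rate at $n^{-1/2}$, however many covariates are observed. Estimating the
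index-based part of the premium on the larger sample would be a natural next
step.

\section{Appendix}
\label{sec:appendix}

Theorem \ref{th1} is proved in section \ref{sec:proof1}. Theorem \ref{th2} is
proved in section \ref{sec:proof2}, with the help of the lemma of section
\ref{sec:lemma}. Section \ref{sec:proof3} contains the proof of Proposition
\ref{prop}.

\subsection{Proof of Theorem \ref{th1}}
\label{sec:proof1}

\textbf{Step 1: boundedness.} For $\pi$ close to $\pi^+$, Assumptions \ref{a2}
and \ref{a3} give $g_\pi>0>g'_\pi$ on $[0,\infty)$. As $L$ is non-decreasing,
this forces $L<0$ everywhere. So, for every $\pi$, $g_\pi$ is non-increasing
with values in $[0,K]$, where $K=L(-1)/L(1)\geq1$. Letting $\pi\to\pi^+$ gives
$\varphi_0\leq K$ and, by Fatou's lemma,
$|\Phi_1|\leq\int_0^\infty|\varphi_1|\leq K$. Thus $|\Phi_0|\leq2K$.

\medskip
\textbf{Step 2: comparison.} Let $A=L(1-f(\pi_\theta(s)))\in[L(-1),L(1)]$ and
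$Z=1-g_{\pi_\theta(s)}(X_\theta(s)/Y)$. By definition,
$$\LL_\theta(s)=A(1-a)+r,\qquad\LL^*_\theta(s)=A(1-b),$$
where
$$a=E[Z\one_{Y>s}],\qquad r=-E[AZ\one_{Y\leq s}],\qquad
b=E[S(s|\W)\Phi_0(\phi_\theta(\W),\gamma(\W))].$$
Step 1 gives $|a|\leq KS_Y(s)$ and $|b|\leq2KS_Y(s)$. Moreover $AZ$ is a
difference of two numbers in $[L(-1),0]$, and it vanishes when $T(\W)\leq s$.
Therefore
$$|r|\leq|L(-1)|\,\Prob(Y\leq s<T(\W))\leq|L(-1)|\,p(s).$$
Taking $\mathfrak{R}_\theta(s)=(b-a)/(1-b)$ gives \eqref{eq:th1} with the stated
bounds.

With $\Phi_1^\circ$, only $b$ changes. Since $\LL_\theta(s)/A\to1$ uniformly,
\eqref{eq:th1} is equivalent to $\sup_\theta|b|\to0$. The last assertion
follows, because now $|b+D_\theta(s)|\leq KS_Y(s)$.\done

\begin{remark}\rm
The utility $L(x)=x$, mentioned in \cite{LN}, violates the sign conditions of
Assumptions \ref{a2} and \ref{a3}. Step 2 still gives \eqref{eq:th1} for it if
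$1-f(\pi_\theta(s))$ is bounded away from $0$ and $E[\Phi(\W)]<\infty$. In that
case $|r|\leq p(s)$ and $|a|+|b|=O(E[(1+\Phi(\W))\one_{Y\geq s}])=o(1)$.
\end{remark}

\subsection{Proof of Theorem \ref{th2}}
\label{sec:proof2}

Over a Donsker class, $\sup_u|(\Prob_m-P)u|=O_P(m^{-1/2})$ by definition. We use
two further facts.
\begin{itemize}
\item[(D1)] Let $\mathcal{F}$ be the Cartesian product of $q$ Donsker classes,
each with bounded means. Let $\Gamma:\mathbb{R}^q\to\mathbb{R}$ satisfy
$|\Gamma(u(\w))-\Gamma(v(\w))|\leq C|u(\w)-v(\w)|$ for all $u,v\in\mathcal{F}$
and all $\w$. Then $\{\Gamma\circ u:u\in\mathcal{F}\}$ is Donsker if one of its
elements is square integrable (\citealp{vdVW}, Theorem 2.10.6).
\item[(D2)] If random functions $\hat u$ lie in a Donsker class and
$P(\hat u-u)^2=o_P(1)$ for some $u\in L^2(P)$, then
$(\Prob_m-P)(\hat u-u)=o_P(m^{-1/2})$ (\citealp{vdV}, Lemma 19.24).
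\end{itemize}
Let $\Theta_0$ be a small ball around $\theta_0$, and let $C$ be a generic
constant. We work on the event, of probability tending to one, where
$e_n\leq\gamma_-/2$ and $\rho_n$ is below a small constant. For a function $u$
on $[0,\infty)$, put $N(u)=\|u\|_\infty+\|u'\|_\infty+\mathrm{Lip}(u')$. By
Lemma \ref{lem} below, for $\gamma,\gamma'\geq\gamma_-/2$,
\begin{equation}\label{eq:N}
N(\Phi_0(\cdot,\gamma))\leq C,\qquad
N(\Phi_0(\cdot,\gamma)-\Phi_0(\cdot,\gamma'))\leq C|\gamma-\gamma'|.
\end{equation}

\textbf{Step 1: the three sources of error.}

\emph{Tail estimators.} Since
$\nabla\pi_\theta=(1+\tau)sP(\nabla\phi_\theta\one_{T>s})$, Assumption \ref{a8}
gives $|\nabla A_\theta-\nabla A_{\theta_0}|\leq C|\theta-\theta_0|$ on
$\Theta_0$. Let $G_\theta(\w)=A_\theta u_\w(\phi_\theta(\w))$, where
$N(u_\w)\leq\eta$ for all $\w$. Then $|G_\theta|\leq C\eta$ on $\Theta$, and the
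formula
$\nabla G_\theta=u_\w(\phi_\theta)\nabla A_\theta
+A_\theta u'_\w(\phi_\theta)\nabla\phi_\theta$ gives, on $\Theta_0$,
\begin{equation}\label{eq:G}
|\nabla G_\theta|\leq C\eta,\qquad
P|\nabla G_\theta-\nabla G_{\theta_0}|\leq C\eta|\theta-\theta_0|.
\end{equation}
By \eqref{eq:N}, this applies to $G=\Psi$ with $\eta=C$, and to
$G=\hat\Psi-\Psi$ with $\eta=Ce_n$. In particular
$P\nabla\Psi_\theta=\nabla\LL^*_\theta$, which vanishes at $\theta_0$. Hence
$B_n=P(\nabla\hat\Psi_{\theta_0}-\nabla\Psi_{\theta_0})$ and $|B_n|\leq Ce_n$.

\emph{Sampling.} By \eqref{eq:N}, $\Phi_0$ and $\partial_x\Phi_0$ are bounded
and jointly Lipschitz. So $\hat\Psi_\theta$ (for $\theta\in\Theta$) and
$\nabla\hat\Psi_\theta$ (for $\theta\in\Theta_0$) are fixed bounded Lipschitz
functions of $\phi_\theta$, $\nabla\phi_\theta$, $\hat S$, $\hat\gamma$ and of
the bounded constants $A_\theta$, $\nabla A_\theta$. These arguments range over
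Donsker classes with bounded means.\footnote{Keep in $\mathcal{H}_1$ and
$\mathcal{H}_2$ only the functions uniformly within $\gamma_-/2$ of $S$ and
$\gamma$ respectively. For the payoffs, the Donsker property includes
$\sup_\theta|\phi_\theta(\w)-P\phi_\theta|<\infty$, and
$0\leq\phi_\theta(\w)\leq\Phi(\w)$.} By (D1), $\hat\Psi_\theta$ and the
coordinates of $\nabla\hat\Psi_\theta$ range over fixed Donsker classes.

\emph{Premium.} The map $\pi\mapsto L(1-f(\pi))$ is Lipschitz, and so is its
derivative near $\pi_{\theta_0}$. The second factor of $\hat\LL^*_\theta$ is
bounded, together with its gradient. Thus
$\hat\LL^*_\theta-\Prob_m\hat\Psi_\theta$ is $O(\rho_n)$ uniformly on $\Theta$,
and its gradient is $O(\rho_n)$ uniformly on $\Theta_0$.

\medskip
\textbf{Step 2: the first order condition.}

Adding the three errors,
$\sup_\theta|\hat\LL^*_\theta-\LL^*_\theta|=O_P(e_n+m^{-1/2}+\rho_n)=o_P(1)$.
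So $\LL^*_{\hat\theta}\geq\LL^*_{\theta_0}-o_P(1)$, and $\hat\theta\to\theta_0$
in probability by Assumption \ref{a8}. With probability tending to one,
$\hat\theta$ is then interior to $\Theta_0$, and
$\nabla\hat\LL^*_{\hat\theta}=0$ gives
$$(\Prob_m-P)\nabla\hat\Psi_{\hat\theta}
+P(\nabla\hat\Psi_{\hat\theta}-\nabla\Psi_{\hat\theta})
+\nabla\LL^*_{\hat\theta}=O(\rho_n).$$
By \eqref{eq:G}, $\nabla\hat\Psi_{\hat\theta}-\nabla\Psi_{\theta_0}$ is bounded
and has $L^1(P)$ norm at most $C(e_n+|\hat\theta-\theta_0|)$. By (D2), the first
term is therefore $\Prob_m\nabla\Psi_{\theta_0}+o_P(m^{-1/2})$. By \eqref{eq:G}
again, the second is $B_n+O(e_n|\hat\theta-\theta_0|)$. By definition of
$\Sigma$, the third is $(\Sigma+o_P(1))(\hat\theta-\theta_0)$. Thus
$$(\Sigma+o_P(1))(\hat\theta-\theta_0)
=-\Prob_m\nabla\Psi_{\theta_0}-B_n+o_P(m^{-1/2})+O_P(\rho_n).$$
As $\Sigma$ is invertible and $\Prob_m\nabla\Psi_{\theta_0}=O_P(m^{-1/2})$, this
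is \eqref{eq:th2}.

Finally, consider the empirical premium. The classes
$\{\phi_\theta\one_{T>s}\}$ and $\{\nabla\phi_\theta\one_{T>s}\}$ are Donsker by
(D1), so they contribute $O_P(n^{-1/2})$ to $\rho_n$. What remains is the error
of the sample mean of the integrable variable $Y\one_{T(\W)\leq s}$. It is
$o_P(1)$, and $O_P(n^{-1/2})$ if the variance is finite.\done

\subsection{Technical lemma on Beta averages}
\label{sec:lemma}

Let $b_\gamma(v)=\gamma^{-1}v^{1/\gamma-1}$, $0<v<1$, be the Beta density whose
distribution function is $v^{1/\gamma}$.

\begin{lemma}\label{lem}
Under the hypotheses of Theorem \ref{th1},
\begin{equation}\label{eq:beta}
\Phi_0(x,\gamma)=\int_0^1\{1-\varphi_0(xv)\}\,b_\gamma(v)dv.
\end{equation}
If moreover $L'$ is Lipschitz and $\gamma_->0$, then \eqref{eq:N} holds.
\end{lemma}

\noindent\textbf{Proof.} The $g'_\pi$ are uniformly bounded, so $\varphi_1$ is
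bounded and $\varphi_0$ is a primitive of $\varphi_1$, by dominated convergence.
Let $V$ have density $b_\gamma$. By \eqref{eq:Phi} and Fubini's theorem,
$$\Phi_1(x,\gamma)=\int_0^x\Prob(xV\leq v)\varphi_1(v)dv
=\varphi_0(x)-E[\varphi_0(xV)],$$
which is \eqref{eq:beta}. If $L'$ is Lipschitz, the $g'_\pi$ are uniformly
Lipschitz, and so is their limit $\varphi_1$. Hence
$N(1-\varphi_0(v\,\cdot))\leq N(1-\varphi_0)<\infty$ for $0<v<1$. Integrating
against $b_\gamma$ gives the first bound in \eqref{eq:N}. Integrating against
$|b_\gamma-b_{\gamma'}|$ gives the second: for $\gamma'\leq\gamma$ we have
$\gamma b_\gamma\geq\gamma'b_{\gamma'}$, so that
$$\int_0^1|b_\gamma-b_{\gamma'}|=2\int_0^1(b_{\gamma'}-b_\gamma)_+
\leq2\left(1-\frac{\gamma'}{\gamma}\right).\done$$

\begin{remark}\label{rem:printed}\rm
Section \ref{sec:proof2} uses nothing about $\Phi_0$ except \eqref{eq:N}, on an
interval $I$ containing the values of the payoffs. Theorem \ref{th2} therefore
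also holds with $\Phi_1^\circ$ whenever these bounds do. In that version
$\partial_x\Phi_0=(x^{1/\gamma}-1)\varphi_1(x)$, and differentiating in $\gamma$
gives \eqref{eq:N} if $I$ is a compact subset of $(0,\infty)$. The same is true
if $I=[c,\infty)$ with $c>0$ and $L(x)=-e^{-\mu x}$ with $\mu>0$. We make no
claim for $\Phi_1^\circ$ without such bounds. The proof of Lemma 8.3 in
\cite{LN} also relies on Lipschitz bounds for $\Phi_0$ and $\partial_x\Phi_0$,
and these can fail, for instance at $x=0$ when $\gamma>1$.
\end{remark}

\subsection{Proof of Proposition \ref{prop}}
\label{sec:proof3}

Fix $\w$, and write $x=\phi_\theta(\w)$ and $g=g_{\pi_\theta(s)}$. Let $E_s$
denote expectation given $\W=\w$ and $Y\geq s$, and let $V$ have density
$b_{\gamma(\w)}$. By \eqref{eq:beta}, $\tilde\LL_\theta(s)-\LL^*_\theta(s)$ is
the integral over $\w$ of
$$L(1-f(\pi_\theta(s)))\,S(s|\w)
\left\{E_s[g(\tilde X_\theta(s)/Y)]-E[\varphi_0(xV)]\right\}.$$
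Under $E_s$, the distribution function of $s/Y$ is $S(s/v|\w)/S(s|\w)$, which is
within $\Delta_s(\w)$ of that of $V$. In particular the event $\{Y=s\}$ has
conditional probability at most $\Delta_s(\w)$. Replacing
$g(\tilde X_\theta(s)/Y)$ by $\varphi_0(xs/Y)$ thus costs at most
$K\Delta_s(\w)+\|g-\varphi_0\|_\infty$. Since $\varphi_0$ is monotone with
values in $[0,K]$, replacing $s/Y$ by $V$ costs at most $K\Delta_s(\w)$. This
proves the bound.

By Assumption \ref{a1}, the two distribution functions approach each other at
each $v$, uniformly in $\w$. If $\gamma$ stays in a compact subset of
$(0,\infty)$, the functions $v^{1/\gamma(\w)}$ are equicontinuous on $[0,1]$.
Monotonicity and a finite grid then give $\sup_\w\Delta_s(\w)\to0$, as in
P\'olya's theorem. Since $\varphi_0\leq K$, Assumption \ref{a2} gives
$\sup_\theta\|g_{\pi_\theta(s)}-\varphi_0\|_\infty\to0$ when the premiums
converge uniformly.\done

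\end{document}
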